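# Sharp Trajectory Certificates for the Landau Equation with Maxwell Molecules and Anisotropic Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For bounded Lipschitz kernels on the torus, Kim, Son, Kim and Lee state a bound on the mean-squared trajectory error of their physics-informed neural particle method that is linear in the score and physics losses. We determine how much of this certificate survives for the Landau equation with Maxwell molecules on $\mathbb R^d$, $d\ge2$. We work on a fixed time interval, in the mean-field regime, with a polynomially weighted score loss.

For every anisotropic Gaussian initial datum, the largest trajectory error compatible with total loss $\varepsilon$ is
$$\varepsilon\exp\Big(\Theta\big(\sqrt{\log(1/\varepsilon)}\big)\Big)\qquad(\varepsilon\to0).$$
A linear certificate is therefore impossible, even up to logarithmic factors. The lower bound holds for flows that reproduce the exact density at all times, and either one of the two losses can be made zero. The upper bound holds for a class of Gaussian mixtures and needs no Lipschitz bound on the learned flow or score. Within that class, the extra factor is at most polylogarithmic when the covariance is isotropic. Both bounds come from the exact dynamics: for anisotropic Gaussian data, the maximal stretching of characteristics in a ball of radius $R$ is $e^{\Theta(R)}$.

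## 1 Introduction

With Maxwell molecules, the spatially homogeneous Landau equation for a velocity density $\tilde f_t$ on $\mathbb R^d$, $d\ge2$, takes the form
$$\partial_t\tilde f_t+\nabla\cdot(\tilde f_tU[\tilde f_t])=0,\qquad U[f](v)=-\int A(v-v_*)\big(\nabla\log f(v)-\nabla\log f(v_*)\big)f(v_*)\,dv_*,\tag{1.1}$$
where $A(z)=|z|^2I-z\otimes z$. Deterministic particle methods approximate the characteristics of $U[\tilde f_t]$. We ask how accurately a small training loss determines them.

**Mathematical and Numerical Background.** Villani [16] proved well-posedness of (1.1) for data of finite energy and reduced it to a linear Fokker–Planck equation. Following Boffi and Vanden-Eijnden [2], score-based particle methods for the Landau equation were introduced by Huang and Wang [8] and by Ilin, Hu and Wang [10]. Their guarantees, and those of Ilin [9], concern densities. In particular, [10, Theorem 4.5] bounds the relative entropy for (1.1) linearly by a weighted score loss.

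**Trajectory Certificates.** The method PINN–PM of Kim, Son, Kim and Lee [11] learns the flow map itself, and its analysis concerns trajectories. Theorems 1 and 2 of [11] state bounds on the squared trajectory error that are linear in the squared score error and physics residual. They assume a torus, a bounded Lipschitz kernel and Lipschitz scores. Remark 1 and footnote 1 of that paper suggest that the analysis carries over to $\mathbb R^d$ and to Maxwell molecules. The later trajectory estimates of [12] concern a regularized dynamics. For probability flows with Sobolev regularity, Cont [6] obtains a logarithmic modulus of stability.

For (1.1), Grönwall's argument gives little. The logarithmic gradient and Hessian estimates of [3] yield $|\nabla U|\lesssim1+|v|^4$, and hence an amplification factor $e^{CR^4}$ in a ball of radius $R$. Balancing this against the tail mass $e^{-cR^2}$ gives no positive power of the loss. We know of no earlier lower bound that excludes a linear certificate.

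**Related Techniques.** One-sided bounds on a log-Hessian were used to control heat flow maps by Kim and Milman [13] and by Mikulincer and Shenfeld [14]; see [4, 5] for the stability of those maps. Our semiconvexity estimate is an analogue of Hamilton's matrix Harnack inequality [7], proved by a path variation in the manner of Bismut [1]. Our entropy computation adapts that of [10]. The barrier in our lower bound is modelled on the zero-point energy of a semiclassical potential well [15].

**Contributions.** Fix a time horizon and put $L=\log(1/\varepsilon)$, where $\varepsilon$ is small. Losses are taken in the mean-field regime, with a quartic weight in the score loss.

- **Stretching of characteristics.** For anisotropic Gaussian data, the largest derivative of the two-time flow in a ball of large radius $R$ lies between $e^{cR}$ and $e^{CR}$ (Theorems 1 and 2).
- **A certificate without Lipschitz assumptions.** For mixtures of uniformly nondegenerate Gaussians with bounded covariances and sub-Gaussian centres, loss $\varepsilon$ implies mean-squared trajectory error at most $\varepsilon e^{C\sqrt L}$. The bound improves to $\varepsilon L^C$ if the datum has isotropic covariance (Theorem 3).
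- **A matching example.** For every anisotropic Gaussian, there is a smooth flow with the exact density, loss at most $\varepsilon$, and trajectory error at least $\varepsilon e^{c\sqrt L}$ (Theorem 4). The same holds for finite mixtures with anisotropic covariance and one reflection symmetry. These include the bimodal datum of the anisotropic test in [11].

**Organization.** Section 2 defines the losses and represents the solution as a Gaussian mixture. Section 3 estimates the stretching of the exact flow. Section 4 proves the certificate and its optimality, and Section 5 discusses their scope.

**Notation.** We write $n=d-1$, $\langle v\rangle=(1+|v|^2)^{1/2}$ and $|\xi|_M^2=\xi\cdot M\xi$. Positive constants $c,C$ depend only on $d$, the horizon $T$ and the datum $f_0$.

Let $J_k$ enumerate the matrices $e_i\otimes e_j-e_j\otimes e_i$, $i<j$. They form an orthonormal basis of $\mathfrak{so}(d)$ for $(J,J')=\frac12\operatorname{tr}(J^\top J')$, whose norm we denote by $|J|$. With $\Omega_k=J_kv\cdot\nabla$,
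$$A(v)=\sum_kJ_kv\otimes J_kv,\qquad \nabla\cdot(A(v)\nabla)=\sum_k\Omega_k^2=\Delta_S,$$
where $\Delta_S$ is the Laplace–Beltrami operator in the variable $v/|v|$.

## 2 Problem formulation and mixture representation

### 2.1 The equation and its characteristics

After a translation and a dilation, $\int vf_0=0$ and $\int|v|^2f_0=d$. Write $u_t=\log\tilde f_t$ and $U_t=U[\tilde f_t]$. By [16] (see also [10, Section 2]), the solution is unique, its covariance is $\Sigma_t=I+e^{-4dt}(\Sigma_0-I)$, and
$$U_t=-a_t\nabla u_t-nv,\qquad a_t(v)=A(v)+D_t,\qquad D_t=dI-\Sigma_t\succeq cI.\tag{2.1}$$
Let $T_{\tau,t}$ be the flow of $U$ from time $\tau$ to time $t$, and let $T_t=T_{0,t}$. Set $\sigma=0$ if $\Sigma_0=I$ and $\sigma=1$ otherwise, so that $\|D_t-nI\|\le C\sigma$.

**Assumption 1 (Gaussian mixture).** We have $f_0(v)=\mathbb E\,\mathcal N(v;m_0,\Gamma_0)$ for a random mean $m_0$ and covariance $\Gamma_0$. For some $\beta>0$, they satisfy $\beta I\preceq\Gamma_0\preceq\beta^{-1}I$ and $\mathbb Ee^{\beta|m_0|^2}<\infty$.

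**Assumption 2 (Anisotropy).** Assumption 1 holds, $(m_0,\Gamma_0)$ takes finitely many values, and $\Sigma_0\ne I$. Moreover, let $F$ be the eigenspace of the smallest eigenvalue of $\Sigma_0$. Then $f_0$ is invariant under the map that equals $I$ on $F$ and $-I$ on $F^\perp$.

Every Gaussian with $\Sigma_0\neq I$ satisfies Assumption 2. So does an equal-weight mixture of two distinct translates of an isotropic Gaussian.

### 2.2 Approximate flows and their losses

Let $\Phi(v,t)$ be a $C^1$ map with $\Phi(\cdot,0)=\mathrm{id}$, and let $s_t(v)$ be a jointly continuous vector field. Put $X_t=\Phi(V,t)$, where $V\sim f_0$. We call $(\Phi,s)$ *admissible* if:

- $\sup_{t\le T}|\dot X_t|$ has finite moments of all orders;
- $X_t$ has a positive density $f_t$, which is $C^1$ in $(v,t)$;
- $s$, $\log f$, $\nabla\log f$ and $\partial_t\log f$ grow at most polynomially in $v$, uniformly in $t$.

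These conditions only justify differentiation and integration by parts. No constant below depends on them.

The learned drift and the physics residual are
$$U_t^\delta(v)=-\int A(v-v_*)\big(s_t(v)-s_t(v_*)\big)f_t(v_*)\,dv_*,\qquad \rho_t=\dot X_t-U_t^\delta(X_t).$$
With $w_t(v)=\int|v-v_*|^4f_t(v_*)\,dv_*$, define
$$\varepsilon_{\rm phys}=\int_0^T\mathbb E|\rho_t|^2\,dt,\qquad \varepsilon_{\rm score}=\int_0^T\!\!\int w_t\,|s_t-\nabla\log f_t|^2f_t\,dv\,dt.\tag{2.2}$$
The weight $w_t$ is the mean of $\|A(v-v_*)\|^2$. It replaces the squared uniform bound on the kernel used in [11]. The inner integral in $\varepsilon_{\rm score}$ is the excess risk of the implicit score-matching objective $\int(w_t|s|^2+2\nabla\cdot(w_ts))f_t$. Neither loss involves the exact solution.

The trajectory error and its worst case are
$$E(t)=\mathbb E|X_t-T_t(V)|^2,\qquad \mathcal E(\varepsilon)=\sup\Big\{\sup_{t\le T}E(t):\ (\Phi,s)\text{ admissible},\ \varepsilon_{\rm phys}+\varepsilon_{\rm score}\le\varepsilon\Big\}.$$
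Thus $\mathcal E$ is the best certificate that can be expressed through the total loss.

### 2.3 The solution as a Gaussian mixture

Let $B$ be a standard Brownian motion in $\mathfrak{so}(d)$, independent of $(m_0,\Gamma_0)$. Let $Q_t\in SO(d)$ solve the Stratonovich equation $dQ=\sqrt2\,(\circ\,dB)\,Q$ with $Q_0=I$. Define
$$m_t=e^{-nt}Q_tm_0,\qquad \Gamma_t=Q_t\Big(e^{-2nt}\Gamma_0+2\int_0^te^{-2n(t-\tau)}Q_\tau^\top D_\tau Q_\tau\,d\tau\Big)Q_t^\top.\tag{2.3}$$
Under Assumption 1, $cI\preceq\Gamma_t\preceq CI$. For fixed $t$, let $\mathbb E^v$ denote expectation under the probability measure with density proportional to $\mathcal N(v;m_t,\Gamma_t)$.

We will use the following fact. If $\Psi(\eta)$ is a random function with $e^{\Psi(0)}=\mathcal N(v;m_t,\Gamma_t)$, and differentiation under the expectation is allowed, then
$$\frac{d^2}{d\eta^2}\Big|_{\eta=0}\log\mathbb Ee^{\Psi(\eta)}=\mathbb E^v\Psi''(0)+\operatorname{Var}^v\Psi'(0)\ge\mathbb E^v\Psi''(0).\tag{2.4}$$

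**Lemma 1 (Representation and basic bounds).** *Under Assumption 1, $\tilde f_t(v)=\mathbb E\,\mathcal N(v;m_t,\Gamma_t)$. For $t\le T$ and $j\ge1$,*
$$-C\langle v\rangle^2\le u_t\le C-c|v|^2,\qquad \mathbb E^v|v-m_t|^j+|\nabla^ju_t|\le C_j\langle v\rangle^j,\qquad\nabla^2u_t\succeq-CI.$$
*Along characteristics, $|\frac d{dt}\langle v\rangle|\le C\langle v\rangle$. In particular, the maps $T_{\tau,t}$ are smooth diffeomorphisms.*

*Proof.* Draw $V_0$ from $\mathcal N(m_0,\Gamma_0)$, and let $B'$ be an independent Brownian motion in $\mathbb R^d$. The process
$$V_t=e^{-nt}Q_t\Big(V_0+\int_0^te^{n\tau}Q_\tau^\top\sqrt{2D_\tau}\,dB'_\tau\Big)$$
has generator $\Delta_S+D_t:\nabla^2-nv\cdot\nabla$. Its law therefore solves $\partial_tf=\nabla\cdot(a_t\nabla f+nvf)$. The linear moment equations show that it has mean zero and covariance $\Sigma_t$. So it solves (1.1) and equals $\tilde f_t$. Given $(B,m_0,\Gamma_0)$, the law of $V_t$ is $\mathcal N(m_t,\Gamma_t)$, which proves the representation.

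The bounds on $u_t$ follow from the bounds on $\Gamma_t$, from $|m_t|\le|m_0|$, and from $|v-m|^2\ge\frac12|v|^2-|m|^2$. Next,
$$\mathbb E^ve^{c|v-m_t|^2}\le C/\tilde f_t(v)\le e^{C\langle v\rangle^2},$$
which gives the moment bounds. Since $|\nabla^j\mathcal N|\le C_j\langle v-m_t\rangle^j\mathcal N$, we obtain $|\nabla^j\tilde f_t|\le C_j\langle v\rangle^j\tilde f_t$, and hence the bounds on $\nabla^ju_t$. The lower Hessian bound is (2.4) with $\Psi(\eta)=\log\mathcal N(v+\eta y;m_t,\Gamma_t)$. Finally, $A(v)v=0$ gives $v\cdot U_t=-D_tv\cdot\nabla u_t-n|v|^2=O(\langle v\rangle^2)$. ∎

## 3 Stability of the exact characteristic flow

### 3.1 Semiconvexity along rotations

The diffusion matrix $a_t$ is of order $|v|^2$ in the angular directions, and the Hessian bound of Lemma 1 is too weak there. The next lemma gains a power of $|v|$. Put
$$\kappa_t(v)=\min\{t^{-1},\langle v\rangle^2\}+\sigma\langle v\rangle,$$
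and note that $\kappa_t\ge c$ for $t\le T$.

**Lemma 2 (Semiconvexity).** *Under Assumption 1, for $t\le T$, $J\in\mathfrak{so}(d)$ and $v,y\in\mathbb R^d$,*
$$\frac{d^2}{d\eta^2}\Big|_{\eta=0}u_t\big(e^{\eta J}(v+\eta y)\big)\ge-C\kappa_t(v)\big(|J|^2+|y|^2\big).\tag{3.1}$$
*Moreover, $|\Omega_ku_t(v)|\le C\kappa_t(v)$ for every $k$.*

*Proof.* Lemma 1 and the chain rule give (3.1) with $\langle v\rangle^2$ in place of $\kappa_t$. It remains to prove it with $t^{-1}+\sigma\langle v\rangle$ in place of $\kappa_t$, for $t>0$.

Fix $0<\ell\le t$. Put $h(\tau)=(\tau-t+\ell)_+/\ell$ and $Q^\eta_\tau=e^{\eta h(\tau)J}Q_\tau$. Then $Q^\eta$ solves the equation for $Q$ with the driving path
$$B^\eta+\frac{\eta hJ}{\sqrt2},\qquad\text{where } dB^\eta=e^{\eta hJ}\,dB\,e^{-\eta hJ}.$$
Conjugation by $e^{\eta hJ}$ is a deterministic isometry of $\mathfrak{so}(d)$ that fixes $J$. Thus $B^\eta$ is a standard Brownian motion and $(J,B^\eta)=(J,B)$.

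Substituting $Q^\eta$ for $Q$ in (2.3) turns $(m_t,\Gamma_t)$ into $(e^{\eta J}m_t,\,e^{\eta J}\Gamma^\eta e^{-\eta J})$. Here $\Gamma^\eta$ is given by (2.3) with $e^{-\eta h(\tau)J}D_\tau e^{\eta h(\tau)J}$ in place of $D_\tau$. The Cameron–Martin formula now gives $\tilde f_t(e^{\eta J}(v+\eta y))=\mathbb Ee^{\Psi(\eta)}$, where
$$\Psi(\eta)=\log\mathcal N(v+\eta y;m_t,\Gamma^\eta)-\frac{\eta\,(J,B_t-B_{t-\ell})}{\sqrt2\,\ell}-\frac{\eta^2|J|^2}{4\ell}.$$
We may differentiate under the expectation, because the Gaussian kernel has bounded derivatives and $B$ has Gaussian tails.

We have $cI\preceq\Gamma^\eta\preceq CI$. The conjugation changes only the anisotropic part of $D_\tau$, and only on a time interval of length $\ell$. Hence $\|\partial_\eta^j\Gamma^\eta\|\le C\sigma\ell|J|^j$ for $j=1,2$, and the same bounds hold for the inverse matrix. By Young's inequality,
$$\Psi''(0)\ge-\frac{|J|^2}{2\ell}-C|y|^2-C\sigma\ell|J|^2\langle v-m_t\rangle^2.$$
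Apply (2.4) and Lemma 1, with $\ell=t$ if $\sigma=0$ and $\ell=\min\{t,\langle v\rangle^{-1}\}$ if $\sigma=1$. This proves (3.1).

The function $\eta\mapsto u_t(e^{\eta J_k}v)$ is $2\pi$-periodic, and its second derivative is everywhere at least $-C\kappa_t(v)$. Its first derivative is therefore at most $2\pi C\kappa_t(v)$ in absolute value. ∎

### 3.2 Upper bound on stretching

**Theorem 1 (Stretching is at most exponential).** *Under Assumption 1, for $0\le\tau\le t\le T$ and $v,\xi\in\mathbb R^d$,*
$$|\nabla T_{\tau,t}(v)\xi|\le\Upsilon(|v|)\,|\xi|_{a_\tau(v)^{-1}},\qquad\Upsilon(R)=C(1+R)^Ce^{C\sigma R}.$$
*In particular, $\|\nabla T_{\tau,t}(v)\|\le C\Upsilon(|v|)$.*

*Proof.* Let $v$ move along a characteristic, and let $\dot\xi=(\nabla U)\xi$. Put $p=a^{-1}\xi$ and $N=\xi\cdot p$. By (2.1),
$$\dot N=-2\xi\cdot\nabla^2u\,\xi-2p\cdot(\partial_\xi a)\nabla u-2nN-p\cdot(\dot D+\partial_Ua)p,\tag{3.2}$$
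where $\partial_\xi$ and $\partial_U$ are directional derivatives. Introduce
$$J=\sum_k(p\cdot J_kv)J_k,\qquad M=\sum_k(\Omega_ku)J_k,\qquad y=Dp.$$
Then $p\cdot J'v=(J,J')$ for every skew matrix $J'$. Also,
$$\xi=Jv+y,\qquad N=|J|^2+p\cdot Dp,\qquad U=-Mv-D\nabla u-nv,$$
$$p\cdot(\partial_\xi a)\nabla u=p\cdot M\xi+\nabla u\cdot J\xi,\qquad p\cdot(\partial_Ua)p=2p\cdot JU.$$
The left side of (3.1) equals $H=\xi\cdot\nabla^2u\,\xi+\nabla u\cdot(J\xi+Jy)$. Substitution in (3.2) gives
$$\dot N=-2H+2p\cdot[J,M]v+2\nabla u\cdot[J,D]p-2p\cdot MDp-p\cdot(2nD+\dot D)p.$$

The second term is $2(J,[J,M])=0$. For the other terms, use Lemmas 1 and 2 together with $\|[J,D]\|\le C\sigma|J|$ and $|J|^2+|y|^2+|p|^2\le CN$. We obtain $\dot N\le C\kappa_t(v)N$.

Along a characteristic, $\langle v\rangle$ changes by at most a constant factor. Hence
$$\int_0^T\kappa_t\,dt\le C\big(1+\log\langle v\rangle+\sigma\langle v\rangle\big),$$
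where $v$ is the position at the starting time. Grönwall's inequality and $|\xi|^2\le C\langle v\rangle^2N$ complete the proof. ∎

### 3.3 Lower bound on stretching

Throughout this subsection, Assumption 2 holds. Let $\mu_t$ be the largest eigenvalue of $D_t$. Then
$$D_t=\mu_tI-P_t,\qquad P_t=e^{-4dt}\big(\Sigma_0-\lambda_{\min}(\Sigma_0)I\big)\succeq0,\qquad\ker P_t=F.$$

The proof is guided by the following picture. Radial diffusion is fastest along $F$, so the far tail concentrates near $F$. Angular diffusion then drives characteristics away from $F$ at a rate of order $|v|$. We detect this through the drop of the density along a characteristic that remains in $F$.

Let $\Lambda_0$ be the largest eigenvalue among the covariances of the mixture components, and solve $\dot\Lambda_t=2\mu_t-2n\Lambda_t$. By (2.3), $\Gamma_t\preceq\Lambda_tI$. Define
$$\psi(v,t)=u_t(v)+\frac{|v|^2}{2\Lambda_t},\qquad z(v,t)=\frac{e^{-nt}|v|}{\Lambda_t}.$$
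Then $\partial_tz=(n-2\mu/\Lambda)\,v\cdot\nabla z$. Equations (1.1) and (2.1) give $\partial_t\psi=\mathcal H[\psi]$, where
$$\mathcal H[\psi]=\nabla\cdot(a\nabla\psi)+|\nabla\psi|_a^2+\Big(n-\frac{2\mu}\Lambda\Big)v\cdot\nabla\psi+\frac2\Lambda Pv\cdot\nabla\psi-\frac{v\cdot Pv}{\Lambda^2}+nd-\frac{\operatorname{tr}D}\Lambda.\tag{3.3}$$

**Lemma 3 (Size of the tail).** *We have $\psi\le C\langle v\rangle$. For every $R\ge1$ and $t\le T$, there is a point $v$ with $|z(v,t)-R|\le C\sqrt R$ and $\psi(v,t)\ge-CR$.*

*Proof.* The upper bound follows from Lemma 1, since $\Gamma_t\preceq\Lambda_tI$ and $|m_t|\le C$.

For $\omega\in S^{d-1}$, let $Z_t(\omega)=\int\exp(Re^{nt}\omega\cdot v)\tilde f_t(v)\,dv$. Integration by parts gives
$$\partial_tZ=\Delta_SZ+R^2e^{2nt}(\mu_t-\omega\cdot P_t\omega)Z.$$
Fix a unit vector $\omega_0\in F$. Put $\nu=Re^{nT}\|P_0\|^{1/2}$ and $\chi(\omega)=e^{\nu\omega\cdot\omega_0}$. Then
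$$\Delta_S\chi=\big(\nu^2(1-(\omega\cdot\omega_0)^2)-n\nu\,\omega\cdot\omega_0\big)\chi\ge\big(R^2e^{2nt}\,\omega\cdot P_t\omega-n\nu\big)\chi.$$
Consequently,
$$\frac d{dt}\int Z\chi\ge(R^2e^{2nt}\mu_t-n\nu)\int Z\chi.$$

The component that defines $\Lambda_0$ gives $Z_0\ge\exp(\Lambda_0R^2/2-CR)$ on a spherical cap of radius $1/R$. Also $(e^{2nt}\Lambda_t)'=2e^{2nt}\mu_t$ and $|\log\chi|\le CR$. Hence there is an $\omega$ with $Z_t(\omega)\ge\exp(\Lambda_t|\xi|^2/2-CR)$, where $\xi=Re^{nt}\omega$. After completing the square, this reads
$$\int\exp\Big(\psi(v,t)-\frac{|v-\Lambda_t\xi|^2}{2\Lambda_t}\Big)dv\ge e^{-CR}.$$
If $C'$ is large, the upper bound on $\psi$ shows that the region $|v-\Lambda_t\xi|>C'\sqrt R$ contributes at most half of the right side. The complementary ball therefore contains a point where $\psi\ge-C''R$. Since $z(\Lambda_t\xi,t)=R$, this is the required point. ∎

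**Theorem 2 (Exponential stretching occurs).** *Under Assumption 2, for every sufficiently large $R$ there are times $t_1\in[T/4,T/2]$ and $t_2\in(t_1,T]$, and a point $x$ with $|x|\le CR$, such that*
$$\det\nabla T_{t_1,t_2}(x)\ge e^{cR}.$$

*Proof.* We work in the annulus $\mathcal A_t=\{v:|z(v,t)-R|\le R/2\}$, where $cR\le|v|\le CR$.

*Step 1: a barrier.* Let $v^\perp$ be the component of $v$ in $F^\perp$. Put $k=\dim F^\perp\ge1$ and $Y=|v^\perp|^2/|v|^2$. Then
$$v\cdot\nabla Y=0,\qquad |v|^2|\nabla Y|^2=4Y(1-Y),\qquad\Delta_SY=2k-2dY.$$
There is $c_0>0$ such that $\Lambda^{-2}v\cdot Pv\ge3c_0R^2Y$ on $\mathcal A_t$. Fix $\alpha\in(0,1]$ with $4\alpha^2\le c_0$. For a constant $K$ to be chosen in Step 2, set
$$\bar\psi=\varphi-\alpha R(Y+t),\qquad\varphi=\frac KR(z-R)^2.$$

On $\mathcal A_t$, we have $|\nabla\bar\psi|+|\nabla^2\bar\psi|\le C_K$ and $|Pv\cdot\nabla\bar\psi|\le C_KRY$. The function $\varphi$ is radial, so $A(v)\nabla\varphi=0$. Its time derivative cancels the third term of (3.3). Thus, for large $R$,
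$$\partial_t\bar\psi-\mathcal H[\bar\psi]\ge(2k-1)\alpha R+(3c_0-4\alpha^2)R^2Y-C_K(1+RY)\ge c_0R^2Y.\tag{3.4}$$

*Step 2: a point of near contact in $F$.* Let $\mathcal M(t)=\max_{\mathcal A_t}(\psi-\bar\psi)$. By Lemma 3 there is a constant $C_1$, independent of $K$, such that for large $R\ge K$,
$$\psi-\bar\psi\le C_1R-\varphi\quad\text{on }\mathcal A_t,\qquad|\mathcal M(t)|\le C_1R.$$
Fix $K=128C_1$. Every maximizer then satisfies $|z-R|\le R/8$, so it is an interior point.

The function $\mathcal M$ is Lipschitz, since in the coordinates $(z,v/|v|)$ it is the maximum of a smooth function over a fixed compact set. Let $t$ be a time of differentiability and $v$ a maximizer. At that point $\nabla\psi=\nabla\bar\psi$ and $\nabla^2\psi\preceq\nabla^2\bar\psi$. Hence (3.4) gives
$$\mathcal M'(t)=\partial_t(\psi-\bar\psi)(v,t)\le-c_0R^2Y(v).$$
So $\mathcal M$ is nonincreasing. Its total decrease is at most $2C_1R$. At some time $t_1\in[T/4,T/2]$ there is therefore a maximizer $v_*$ with $Y(v_*)\le C/R$.

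Rotate $v_*$ through an angle $O(R^{-1/2})$ to a point $x\in F$. Since $\kappa_{t_1}\le CR$ on the annulus, Lemma 2 shows that $\psi$ changes by $O(\sqrt R)$. The function $\bar\psi$ changes by $O(1)$. The gap $G=\mathcal M(t_1)+\bar\psi-\psi$ thus satisfies
$$G\ge0\ \text{ on }\mathcal A_t\text{ for }t\ge t_1,\qquad G(x,t_1)\le C\sqrt R.\tag{3.5}$$

*Step 3: a small gap has a small radial slope.* We claim that for all sufficiently small $\delta>0$ and all $t\ge t_1$,
$$|z-R|\le R/4\ \text{ and }\ G\le\delta R\quad\Longrightarrow\quad|\partial_rG|\le C\sqrt\delta,\tag{3.6}$$
where $r=|v|$ and $C$ does not depend on $\delta$.

Write $v=r\omega$. Then $\psi(r'\omega,t)=\log\mathbb Ee^{\phi(r')}$, where
$$\phi(r')=\log\mathcal N(r'\omega;m_t,\Gamma_t)+\frac{r'^2}{2\Lambda_t}.$$
This is a random quadratic polynomial. Its second derivative is $-q$, where $q=\omega\cdot\Gamma_t^{-1}\omega-\Lambda_t^{-1}\ge0$, and $\phi(r)\le CR-qr^2/2$.

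The measure defining $\mathbb E^v$ has density $e^{\phi(r)-\psi(v,t)}$. Nonnegativity of relative entropy gives $\mathbb E^v\phi(r)\ge\psi(v,t)$. Since $G\le\delta R$, we also have $\psi(v,t)\ge-CR$. Hence $\mathbb E^vq\le C/R$. By Jensen's inequality,
$$\psi(r'\omega,t)-\psi(v,t)\ge\mathbb E^v[\phi(r')-\phi(r)]\ge(r'-r)\,\partial_r\psi(v,t)-\frac CR(r'-r)^2.$$
Combining this with $\partial_r^2\varphi\le C/R$ and (3.5), we obtain
$$0\le G(r'\omega,t)\le\delta R+(r'-r)\,\partial_rG(v,t)+\frac CR(r'-r)^2$$
whenever $r'\omega\in\mathcal A_t$. For small $\delta$ we may take $r'=r\pm\sqrt\delta R$, which proves (3.6).

*Step 4: the density drops along a characteristic.* By uniqueness, $\tilde f_t$ inherits the reflection symmetry of $f_0$. Hence $x_t=T_{t_1,t}(x)$ stays in $F$. By Lemma 1 there is $\tau_0\in(0,T/2]$, independent of $R$, such that $|z(x_t,t)-R|\le R/4$ on $[t_1,t_1+\tau_0]$.

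On $F$ we have $av=\mu v$, so $r=|x_t|$ satisfies
$$\dot r=(\mu/\Lambda-n)r-\mu\,\partial_r\psi.$$
Also, $u+G=\mathcal M(t_1)+\varphi-\alpha Rt-r^2/(2\Lambda)$ on $F$. Using the equations for $r$, $\Lambda$ and $z$, we find
$$\frac d{dt}(u+G)(x_t,t)=-\alpha R-\frac{\mu r}\Lambda\,\partial_rG-\mu(\partial_r\varphi-\partial_rG)\,\partial_r\varphi.$$
Here $|\partial_r\varphi|\le C$. By (3.6), we can fix $\delta>0$ so that, for large $R$, the right side is at most $-\alpha R/2$ as long as $G(x_t,t)\le\delta R$.

Let $t_2$ be the first time in $[t_1,t_1+\tau_0]$ at which $G(x_t,t)=\delta R$. If there is no such time, put $t_2=t_1+\tau_0$. By (3.5), $t_2>t_1$ and
$$u_{t_2}(x_{t_2})-u_{t_1}(x)\le-\frac{\alpha R}2(t_2-t_1)-G(x_{t_2},t_2)+C\sqrt R\le-R\min\Big\{\frac{\alpha\tau_0}2,\delta\Big\}+C\sqrt R.$$
Conservation of mass gives $\det\nabla T_{t_1,t_2}(x)=\tilde f_{t_1}(x)/\tilde f_{t_2}(x_{t_2})\ge e^{cR}$. ∎

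## 4 Loss-based trajectory certification

### 4.1 From the losses to the drift error

The next lemma follows the entropy argument of [10, Proposition 4.3]. We add the residual and keep the dissipation term.

**Lemma 4 (Drift error).** *Under Assumption 1, let $(\Phi,s)$ be admissible, with $\mathbb EX_t=0$ for all $t$ and $\varepsilon_{\rm phys}+\varepsilon_{\rm score}\le\varepsilon$. Put $q_t=\dot X_t-U_t(X_t)$. If $\varepsilon$ is sufficiently small, then*
$$\sup_{t\le T}\mathrm{KL}(f_t\|\tilde f_t)+\int_0^T\mathbb E|q_t|^2_{a_t(X_t)^{-1}}\,dt\le C\varepsilon.$$

*Proof.* Let $\zeta_t=\dot X_t-U[f_t](X_t)$ and $g=s_t-\nabla\log f_t$. By Jensen's inequality,
$$\int|U_t^\delta-U[f_t]|^2f_t\le\iint|v-v_*|^4|g(v)-g(v_*)|^2f_t(v)f_t(v_*)\,dv\,dv_*\le4\int w_t|g|^2f_t.$$
Hence $\int_0^T\mathbb E|\zeta_t|^2\,dt\le8\varepsilon$.

The matrix $S_t=\mathbb E\,X_t\otimes X_t$ satisfies
$$\dot S=-4dS+4(\operatorname{tr}S)I+\mathbb E(X\otimes\zeta+\zeta\otimes X).$$
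Taking the trace shows that $\operatorname{tr}S\le C$. Since $\Sigma_t$ solves the same equation without the last term, $\|S_t-\Sigma_t\|\le C\sqrt\varepsilon$. It follows that $\hat a=A*f_t=A(v)+(\operatorname{tr}S)I-S$ satisfies $\|\hat a-a\|\le C\sqrt\varepsilon$. For small $\varepsilon$, this gives $a/2\preceq\hat a\preceq2a$.

Let $h=\log(f_t/\tilde f_t)$, and evaluate all fields at $X_t$. Since $U[f_t]=-\hat a\nabla\log f_t-nv$,
$$q=-\hat a\nabla h+\zeta',\qquad\zeta'=\zeta-(\hat a-a)\nabla u.$$
Lemma 1 gives $\int_0^T\mathbb E|\zeta'|^2\,dt\le C\varepsilon$. We have $\mathbb E\,\partial_t\log f_t=0$, and integration by parts gives $\mathbb E\,\partial_tu=\mathbb E\,U\cdot\nabla h$. Therefore
$$\frac d{dt}\mathrm{KL}(f_t\|\tilde f_t)=\mathbb E\,q\cdot\nabla h=\mathbb E\,q\cdot\hat a^{-1}(\zeta'-q)\le\tfrac12\mathbb E|\zeta'|^2_{\hat a^{-1}}-\tfrac12\mathbb E|q|^2_{\hat a^{-1}}.$$
Integrate in time and use $\hat a\succeq cI$. ∎

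### 4.2 The certificate

**Theorem 3 (Trajectory certificate).** *Under Assumption 1, for all sufficiently small $\varepsilon>0$,*
$$\mathcal E(\varepsilon)\le\varepsilon\exp\big(C\sqrt{\log(1/\varepsilon)}\big).$$
*If $\Sigma_0=I$, then $\mathcal E(\varepsilon)\le\varepsilon\,(\log(1/\varepsilon))^C$.*

*Proof.* We first reduce to the centred case. By antisymmetry, $\int U_t^\delta f_t=0$. So $\bar m_t=\mathbb EX_t$ satisfies $\dot{\bar m}_t=\mathbb E\rho_t$ and $|\bar m_t|^2\le T\varepsilon$. Replace $X_t$ by $X_t-\bar m_t$ and $s_t$ by $s_t(\cdot+\bar m_t)$. The score loss is unchanged, the residual becomes $\rho_t-\mathbb E\rho_t$, and $E(t)^{1/2}$ changes by at most $\sqrt{T\varepsilon}$. We may thus assume $\mathbb EX_t=0$.

Differentiating $\tau\mapsto T_{\tau,t}(X_\tau)$ gives the Alekseev–Gröbner formula
$$X_t-T_t(V)=\int_0^t\nabla T_{\tau,t}(X_\tau)\,q_\tau\,d\tau.\tag{4.1}$$
Let $Z=\int_0^T|q_\tau|^2_{a_\tau(X_\tau)^{-1}}d\tau$, so that $\mathbb EZ\le C\varepsilon$ by Lemma 4. Fix $R\ge1$. Until $|X_t|$ first reaches $R$, Theorem 1 gives
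$$|X_t-T_t(V)|^2\le T\,\Upsilon(R)^2Z.\tag{4.2}$$

Let $\mathcal B=\{\sup_t|X_t|\ge R\}$. On $\mathcal B$, either $\sup_t|T_t(V)|\ge R/2$, or (4.2) at the first hitting time gives $T\Upsilon(R)^2Z\ge R^2/4$. By Lemma 1 and Markov's inequality,
$$R^2\,\mathbb P(\mathcal B)\le Ce^{-cR^2}+C\Upsilon(R)^2\varepsilon.$$
Next apply the entropy inequality $\int gf_t\le\mathrm{KL}(f_t\|\tilde f_t)+\log\int e^g\tilde f_t$ to $g=c|v|^2\mathbf 1_{|v|>R}$, with $c$ small. Together with Lemmas 1 and 4, it gives
$$\int_{|v|>R}|v|^2(f_t+\tilde f_t)\le C\varepsilon+Ce^{-cR^2}.$$
The last two displays bound $\mathbb E\,\mathbf 1_{\mathcal B}(|X_t|^2+|T_t(V)|^2)$. Using (4.2) outside $\mathcal B$, we conclude that
$$E(t)\le C\Upsilon(R)^2\varepsilon+Ce^{-cR^2}.$$
Both claims follow on taking $R=(c^{-1}\log(1/\varepsilon))^{1/2}$. ∎

### 4.3 Optimality of the certificate

The example rearranges a small amount of mass near the point found in Theorem 2, without changing the density. The following lemma, proved in Appendix A, allows the resulting defect to be assigned to either loss. Write
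$$\mathcal K_tg(v)=\int A(v-v_*)\big(g(v)-g(v_*)\big)\tilde f_t(v_*)\,dv_*.$$

**Lemma 5 (A residual can be produced by a score error).** *Under Assumption 1, let $\zeta_t(v)$ be a smooth vector field supported in $\{|v|\le R\}$, $R\ge1$, with $\nabla\cdot(\tilde f_t\zeta_t)=0$. Then there is a jointly continuous field $g_t(v)$, of at most quadratic growth uniformly in $t$, such that*
$$\mathcal K_tg_t=\zeta_t,\qquad\int\langle v\rangle^4|g_t|^2\tilde f_t\le CR^4\int|\zeta_t|^2\tilde f_t.$$

**Theorem 4 (Matching example).** *Under Assumption 2, for every sufficiently small $\varepsilon>0$ there is a smooth family of diffeomorphisms $\Phi(\cdot,t)$ such that $f_t=\tilde f_t$ for all $t\le T$ and*
$$\sup_{t\le T}E(t)\ge\varepsilon\exp\big(c\sqrt{\log(1/\varepsilon)}\big).$$
*It can be completed to an admissible pair in each of the following ways:*

1. *with the exact score $s_t=\nabla u_t$, so that $\varepsilon_{\rm score}=0$ and $\varepsilon_{\rm phys}\le\varepsilon$;*
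2. *with another score, so that $\varepsilon_{\rm phys}=0$ and $\varepsilon_{\rm score}\le\varepsilon$.*

*Consequently, $\log(\mathcal E(\varepsilon)/\varepsilon)$ is of exact order $\sqrt{\log(1/\varepsilon)}$.*

*Proof.* Let $R$ be large, take $t_1,t_2,x$ from Theorem 2, and write $S_t=T_{t_1,t}$. The determinant bound gives a unit vector $\omega$ with $|\nabla S_{t_2}(x)\omega|\ge e^{c_1R}$, for a constant $c_1>0$.

*Step 1: scales.* Characteristics starting in $B(x,1)$ remain in $\{|v|\le CR\}$. There, $|\nabla U|\le CR^4$ and $|\nabla^2U|\le CR^5$ by Lemma 1. Theorem 1 and the identity
$$\nabla^2S_{t_2}=\int_{t_1}^{t_2}\nabla T_{\tau,t_2}(S_\tau)\,\nabla^2U_\tau(S_\tau)[\nabla S_\tau,\nabla S_\tau]\,d\tau$$
give $|\nabla^2S_{t_2}|\le e^{CR}$ on $B(x,1)$. Hence, for $h=e^{-C_2R}$ with $C_2$ large, we have on $B(x,h)$
$$\|\nabla S_{t_2}-\nabla S_{t_2}(x)\|\le1,\qquad\tfrac12\le\tilde f_{t_1}/\tilde f_{t_1}(x)\le2.\tag{4.3}$$
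Put $\ell=R^{-5}$. The bound on $\nabla U$ gives $\|\nabla S_t\|\le2$ on $B(x,1)$ for $t_1\le t\le t_1+\ell$. In particular, $t_2>t_1+\ell$. Finally, Lemma 1 gives $\mathfrak m:=h^d\tilde f_{t_1}(x)\ge e^{-CR^2}$.

*Step 2: the flow.* Since $d\ge2$, there is a smooth divergence-free field $b_0$, supported in the unit ball, with $|b_0|\le C$ and $b_0=\omega$ on $B(0,1/2)$. Define
$$b(v)=\frac{\tilde f_{t_1}(x)}{\tilde f_{t_1}(v)}\,b_0\Big(\frac{v-x}h\Big).$$
Its flow $\Xi_\theta$ preserves $\tilde f_{t_1}$, because $\nabla\cdot(\tilde f_{t_1}b)=0$. Choose a smooth function $\chi$ with $\chi=0$ for $t\le t_1$, $\chi=1$ for $t\ge t_1+\ell$, and $|\dot\chi|\le2/\ell$. For $0<\theta\le h/8$, set
$$\Phi(\cdot,t)=\begin{cases}T_t,&t\le t_1,\\ S_t\circ\Xi_{\theta\chi(t)}\circ T_{t_1},&t\ge t_1.\end{cases}$$
Then $f_t=\tilde f_t$ and $\dot X_t=(U_t+\zeta_t)(X_t)$, where $\zeta_t\circ S_t=\theta\dot\chi\,(\nabla S_t)b$.

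The field $\zeta_t$ is supported in $\{|v|\le CR\}$. It satisfies $\nabla\cdot(\tilde f_t\zeta_t)=0$, since both $U$ and $U+\zeta$ transport $\tilde f$. By Step 1,
$$\int_0^T\!\!\int|\zeta_t|^2\tilde f_t\,dv\,dt\le CR^5\theta^2\mathfrak m.\tag{4.4}$$

With $s_t=\nabla u_t$, the score loss vanishes and (4.4) bounds the physics loss. With $s_t=\nabla u_t-g_t$, where $g_t$ comes from Lemma 5, we have $U^\delta=U+\zeta$. The physics loss then vanishes. Since $w_t\le C\langle v\rangle^4$, the score loss is at most $CR^9\theta^2\mathfrak m$. Both pairs are admissible by Lemma 1.

*Step 3: the error.* For $v\in B(x,h/4)$, we have $\Xi_\theta(v)=v+\theta'\omega$ with $\theta/2\le\theta'\le2\theta$. By (4.3),
$$|S_{t_2}(\Xi_\theta v)-S_{t_2}(v)|\ge\tfrac\theta2(e^{c_1R}-1).$$
Integrating over this ball against $\tilde f_{t_1}$ gives $E(t_2)\ge c\,\theta^2\mathfrak m\,e^{2c_1R}$.

Now take $R=(\log(1/\varepsilon)/C_3)^{1/2}$ and define $\theta$ by $R^{10}\theta^2\mathfrak m=\varepsilon$. Since $h^2\mathfrak m\ge e^{-CR^2}$, a sufficiently large constant $C_3$ ensures $\theta\le h/8$. For small $\varepsilon$, both pairs have total loss at most $\varepsilon$, while
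$$E(t_2)\ge c\,\varepsilon R^{-10}e^{2c_1R}\ge\varepsilon e^{c_1R}.$$
This is the asserted lower bound. The last statement follows by combining it with Theorem 3. ∎

**Remark 1 (Finitely many particles).** Apply the first pair of Theorem 4 to $N$ independent samples, and use the empirical drift as in [11]. The particles remain independent with law $\tilde f_t$, and the score error is zero. By independence and Lemma 1, the empirical drift at a particle differs from $U_t$ by $O(1/N)$ in mean square. The expected time-integrated physics loss is therefore at most $2\varepsilon+C/N$, while the expected particle error equals $E(t)$. So no certificate linear in these losses holds uniformly in $N$, even with an additive term that tends to zero as $N\to\infty$.

**Remark 2 (Weights).** The residual in the first pair is supported in $\{|v|\le C\sqrt{\log(1/\varepsilon)}\}$. Inserting a weight $e^{o(|v|)}$ into the physics loss therefore cannot restore a linear certificate. For the error in the exact drift, an exponential weight does suffice: (4.1) and Theorem 1 give
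$$E(t)\le C\int_0^t\mathbb E\big[e^{C|X_\tau|}|\dot X_\tau-U_\tau(X_\tau)|^2\big]d\tau.$$

## 5 Discussion

For Maxwell molecules on $\mathbb R^d$, densities and trajectories obey different certificates. The relative entropy is linear in the loss, as in [10] and Lemma 4. For anisotropic Gaussian data, the worst-case trajectory error carries the additional factor $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$. The example has the exact density, so no test of the one-time laws, such as their moments or entropy, can detect it.

Because the Maxwell kernel is unbounded, the example lies outside Assumption 1 of [11]. It shows that the proposed whole-space extension of the trajectory certificate cannot keep its linear form, and Theorem 3 gives the replacement.

The results have several limits. The upper and lower bounds match only up to the constant in the exponent. The upper bound is a mean-field statement with a weighted score loss. The lower bound concerns what the loss values imply, and does not assert that a given optimizer produces the bad flow. We have not removed the reflection symmetry for general mixtures, decided whether logarithms are necessary in the isotropic case, or treated the Coulomb kernel.

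## Appendix A. Proof of Lemma 5

Write $\mathcal K_tg=a_tg-\mathcal F_tg$, where $\mathcal F_tg=A*(g\tilde f_t)$. The operator $\mathcal F_t$ is symmetric in $L^2(\tilde f_t)$. It takes values in the finite-dimensional space $\mathcal P$ of polynomial vector fields of degree at most two. We look for $g_t=a_t^{-1}(\zeta_t+p_t)$ with $p_t\in\mathcal P$. The equation $\mathcal K_tg_t=\zeta_t$ becomes
$$M_tp_t=\mathcal F_ta_t^{-1}\zeta_t,\qquad M_t=I-\mathcal F_ta_t^{-1}=\mathcal K_ta_t^{-1}\ \text{ on }\mathcal P.\tag{A.1}$$
The map $M_t$ is self-adjoint for the inner product $\int p\cdot a_t^{-1}p'\,\tilde f_t$.

Suppose that $g$ is continuous, has polynomial growth, and satisfies $\mathcal K_tg=0$. Testing against $g\tilde f_t$ shows that $g(v)-g(v_*)$ is always parallel to $v-v_*$. Comparing the sides of nondegenerate triangles shows that the factor of proportionality is constant. Hence $g$ belongs to
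$$\mathcal P_0=\{b+\lambda v:\ b\in\mathbb R^d,\ \lambda\in\mathbb R\}.$$
Conversely, $\mathcal K_t\mathcal P_0=0$ and $a_t\mathcal P_0\subset\mathcal P$. So $\ker M_t=a_t\mathcal P_0$, which has dimension $d+1$ for every $t$.

For $g_0\in\mathcal P_0$, the inner product of $a_tg_0$ with the right side of (A.1) is
$$\int g_0\cdot(\mathcal F_ta_t^{-1}\zeta_t)\,\tilde f_t=\int(\mathcal F_tg_0)\cdot a_t^{-1}\zeta_t\,\tilde f_t=\int g_0\cdot\zeta_t\,\tilde f_t=0.$$
The last equality holds because $g_0$ is a gradient, while $\tilde f_t\zeta_t$ is divergence-free and compactly supported. Thus (A.1) is solvable.

The family $M_t$ is continuous and has constant rank. Its Moore–Penrose inverse, taken in a fixed basis of $\mathcal P$, is therefore continuous and bounded on $[0,T]$. By the Cauchy–Schwarz inequality, the coefficients of $\mathcal F_ta_t^{-1}\zeta_t$ are at most $C\|\zeta_t\|_{L^2(\tilde f_t)}$. We obtain a continuous solution $p_t$ whose coefficients obey the same bound. Hence
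$$|g_t(v)|\le C|\zeta_t(v)|+C\langle v\rangle^2\|\zeta_t\|_{L^2(\tilde f_t)}.$$
Squaring and integrating against $\langle v\rangle^4\tilde f_t$ proves the lemma. ∎
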